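\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Global stabilization of generic leader--follower\\ formations by unsigned angles in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Cao and Li stabilized sequentially built planar formations by moving each added agent along its bearings, with weights that depend on the unsigned angles between them. Their theorem is local and assumes two inequalities between desired distances for each added agent. We determine when feedback of this kind can be made global, for generic targets in every dimension $d\ge2$. As in their theorem, an initial group of agents is assumed to converge exponentially to its desired shape, and every further agent senses only earlier ones. We prove that smooth memoryless weights, designed from the target, can give exponential convergence from \emph{all} initial positions of the added agents if and only if each added agent is uniquely located by its own desired angles. For $d\ge3$ this means at least $d+1$ neighbors. In the plane it means at least four neighbors, or three and an explicit inequality. If the condition fails and local frames may have either handedness, no communication-free controller that rests at the target is globally convergent, even with memory. In the plane, the initial triangle can itself be formed from any noncollinear start. Solutions are continued through collisions by a differential inclusion, and we show that on some planar sensing graphs such feedback cannot avoid collisions.
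\end{abstract}

\section{Introduction}

Angles between lines of sight are cheap to measure and do not depend on the observer's coordinate system. Their use to specify formations goes back to \cite{eren}, and rigidity theories for them were developed in \cite{jing,ccl}. Controlling a formation from such measurements is harder than specifying it, because an agent knows neither its distance to its neighbors nor the orientation of their frames. For three agents, convergence of the angles in the large was established in \cite{basiri}. For $N$ agents, Chen, Cao and Li \cite{ccl} start from a triangle and let each further agent $i$ regulate two angles formed with earlier agents $j_1,j_2,j_3$. Their main theorem \cite[Sec.~IV-B]{ccl} gives exponential convergence if the triangle converges exponentially and moves slowly, the initial angle errors are small, the initial distances are not small, and the desired distances satisfy $l^*_{ij_1},l^*_{ij_3}>l^*_{ij_2}$. Extensions to double integrators \cite{cshi} and to three dimensions \cite{c3d} are, to our knowledge, also local.

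Global and almost global results for larger teams use more information. Relative positions are used in \cite{csun,li}, and together with communication in \cite{zwm,lifted}. Ratios of distances are used in \cite{bipolar}, and a common frame or communication in \cite{zz,hj}. For one robot among stationary landmarks, a weighted sum of local bearings leads to a Fermat--Weber point \cite{fw}, which lies in the landmarks' convex hull. In \cite{bekris}, two angle-based laws are combined in a planner to reach arbitrary goals in the plane.

In this paper we keep the form of the law in \cite{ccl}, namely a combination of an agent's bearings weighted by functions of the unsigned angles between them, and redesign the weights. One obstruction to global convergence is evident: an agent stops at any point from which it sees its desired angles. Our main result, Theorem~\ref{th:main}, shows that for generic targets, sequential sensing and convergent leaders this is the only obstruction, in every dimension. It also identifies exactly when the obstruction occurs. No smallness assumption and no inequality between distances is needed. The weights depend on the desired shape of the agent and its neighbors, and they are obtained by a construction rather than in closed form.

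The proof starts from the Fermat--Weber law and moves its equilibrium by a diffeomorphism supported where the angles determine the position. This reduces the control problem to a question on the connectivity of that region. Several ingredients are borrowed. Transporting a feedback by a diffeomorphism is familiar from navigation functions \cite{kr}, and gluing feedbacks by a partition of unity is due to Artstein \cite{artstein}. The curves in Section II are the classical critical curves of resection \cite{buchanan}. Our triangle law is a variant of the circle packing flow \cite{cl}.

Section II studies the positions that are determined by angles. Section III steers one agent to such a position. Section IV treats formations.

\section{Vertex additions and their rigidity}

\subsection{Views and twins}

Let $d\ge2$, and let $a_1,\dots,a_m$ be distinct points that affinely span $\R^d$. A \emph{view} from $x\in\R^d$ is a tuple $z=(z_1,\dots,z_m)$ of unit vectors with
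\begin{equation}\label{eq:view}
a_j-x=\rho_jz_j,\qquad \rho_j=\|a_j-x\|.
\end{equation}
We call $(x,z)$ a \emph{pair}. If $x=a_j$, then $z_j$ is arbitrary. The unsigned angles of a view are encoded by the matrix $G(z)=[z_j^Tz_k]$. For $x\notin\{a_j\}$ the view $z(x)$ is unique, and we write $h(x)=G(z(x))$ and $Z(x)=[z_1(x),\dots,z_m(x)]$.

Every view spans $\R^d$. Hence $Z(x)$ has the smooth right inverse $Z^+=Z^T(ZZ^T)^{-1}$, and $G(z)$ differs from the all-ones matrix $J$. Two views have the same $G$ if and only if they differ by an orthogonal map. The \emph{fiber} of $G_0$ is the set of pairs with $G(z)=G_0$. The set of pairs is closed, and $G(z)\to J$ as $\|x\|\to\infty$. This gives the following property.

\smallskip
\noindent(P) \emph{If $G(z^n)\to G_0\ne J$ along a sequence of pairs, a subsequence converges to a pair in the fiber of $G_0$. If $G(z^n)\to J$, then $\|x^n\|\to\infty$.}
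\smallskip

\begin{definition}
A point $x'\ne x$ is a \emph{twin} of $x$ if some views from $x$ and $x'$ have the same matrix $G$. We denote by $\mathcal U$ the set of points $x\notin\{a_j\}$ that have no twin and at which $Dh(x)$ has rank $d$.
\end{definition}

Thus $x\in\mathcal U$ means that adding a vertex at $x$ is both globally and infinitesimally rigid with respect to its unsigned angles.

\begin{lemma}\label{le:inv}
For $x_0\in\mathcal U$ there are a neighborhood $\mathcal O$ of $h(x_0)$ in the space of symmetric matrices and a smooth map $\Lambda:\mathcal O\to\R^d\setminus\{a_j\}$ such that $\Lambda(G(z))=x$ for every pair with $G(z)\in\mathcal O$. In particular, $\mathcal U$ is open.
\end{lemma}

\begin{proof}
Some $d$ entries of $h$ form a local diffeomorphism at $x_0$. Inverting it gives $\Lambda$ with $\Lambda(h(x))=x$ near $x_0$. By (P) and the absence of twins, every pair with $G(z)$ close to $h(x_0)$ has $x$ close to $x_0$. So it suffices to shrink $\mathcal O$.
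\end{proof}

Suppose that $Dh(x)v=0$ with $v\ne0$. The derivative $\dot Z$ along $v$ satisfies $\dot Z^TZ+Z^T\dot Z=0$. Since $Z$ has rank $d$, it follows that $\dot Z=\Omega Z$ with $\Omega$ skew symmetric. As $\rho_j\dot z_j=-v+(z_j^Tv)z_j$, there are real $t_j$ with
\begin{equation}\label{eq:inf}
\Omega(a_j-x)+v=t_j(a_j-x),\qquad j=1,\dots,m.
\end{equation}

\subsection{Generic additions in dimension at least three}

A tuple of points is \emph{generic} if its coordinates are algebraically independent over $\mathbb Q$. We use standard facts on the dimension of semialgebraic sets \cite{bcr}. In particular, a semialgebraic set that is defined over $\mathbb Q$ and has empty interior contains no generic point.

\begin{lemma}\label{le:space}
Let $d\ge3$, $m=d+1$, and let $a=(a_1,\dots,a_m)$ be generic. Then $\mathcal U$ is connected and dense, and it contains every $x$ for which $(a,x)$ is generic.
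\end{lemma}

\begin{proof}
Let $a$ range over all affinely independent tuples, and let $\mathcal B$ be the set of $(a,x)$ with $x\notin\mathcal U$. It is semialgebraic over $\mathbb Q$. We claim that
\begin{equation}\label{eq:dim}
\dim\mathcal B\le d(d+1)+1.
\end{equation}
The part where $x\in\{a_j\}$ has dimension $d(d+1)$, so let $x\notin\{a_j\}$.

Suppose that $x$ has a twin $x'$, with $z_j=Qz_j'$ and $Q$ orthogonal. The isometry $g(w)=x+Q(w-x')$ is not the identity, and
\[
g(a_j)-x=t_j(a_j-x),\qquad t_j=\rho_j'/\rho_j\ge0 .
\]
Let $n$ be the number of indices with $t_j\ne1$. The other $d+1-n$ points are fixed by $g$, so $1\le n\le d+1$. The isometries fixing $d+1-n$ affinely independent points form a group of dimension $n(n-1)/2$. If $t_j\ne1$, then $t_j$ is not an eigenvalue of $Q$, and
\[
a_j=x+(t_jI-Q)^{-1}(g(x)-x).
\]
So $(a,x)$ is a semialgebraic function of the fixed points, of $g$, of $x$, and of $n$ numbers $t_j$. These data range over a set of dimension $d(d+1)+\nu(n)$, where
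\[
\nu(n)=d+\tfrac12n(n-1)-n(d-1).
\]
The function $\nu$ is convex, $\nu(1)=1$, and $\nu(d+1)=1-d(d-3)/2\le1$. Hence $\nu(n)\le1$.

Suppose next that $Dh(x)$ has a nonzero kernel, and let $n$ count the nonzero $t_j$ in (\ref{eq:inf}). The nonzero infinitesimal isometry $w\mapsto\Omega(w-x)+v$ vanishes at the other $d+1-n$ points. So $n\ge1$, and this infinitesimal isometry lies in a space of dimension $n(n-1)/2$. For $t_j\ne0$ one has $a_j=x+(t_jI-\Omega)^{-1}v$. The same count applies, and (\ref{eq:dim}) follows.

By (\ref{eq:dim}), $\mathcal B$ contains no generic point. Also, the tuples $a$ for which $\R^d\setminus\mathcal U$ has dimension at least two form a semialgebraic set over $\mathbb Q$ with empty interior. So for generic $a$, the set $\mathcal U$ is the complement of a closed semialgebraic set of dimension at most $1\le d-2$. It is therefore connected and dense.
\end{proof}

\subsection{Additions in the plane}

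In the plane, the points with twins can fill curves or regions, and a dimension count is not enough. We identify $\R^2$ with $\mathbb C$ when convenient.

\begin{lemma}\label{le:circle}
Let $d=2$. If views from $x\ne x'$ differ by a rotation, then $x$, $x'$ and all $a_j$ lie on one circle or line. If $Dh(x)$ has rank less than two, then $x$ and all $a_j$ lie on one circle or line.
\end{lemma}

\begin{proof}
If $z_j'=e^{\mathrm i\theta}z_j$, the points $w=a_j,x,x'$ satisfy $\operatorname{Im}[e^{-\mathrm i\theta}(w-x')\overline{(w-x)}]=0$. In the second case, $\Omega$ in (\ref{eq:inf}) is multiplication by $\mathrm i\omega$ with $\omega$ real, and $w=a_j,x$ satisfy $\omega|w-x|^2+\operatorname{Im}[v\overline{(w-x)}]=0$. Each equation defines a circle or a line.
\end{proof}

\begin{lemma}\label{le:four}
The conclusions of Lemma~\ref{le:space} also hold for $d=2$, $m=4$ and generic $a$.
\end{lemma}

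\begin{proof}
The conics through the four points form a pencil. Its degenerate members are pairs of nonperpendicular lines. So exactly one member has a traceless quadratic part, and it is a rectangular hyperbola $\mathcal H$.

Let $x\notin\{a_j\}$. By Lemma~\ref{le:circle}, $Dh(x)$ has rank two, and the view from a twin $x'$ must differ from $z(x)$ by a reflection $Q$. Choose Cartesian coordinates with $x=(\xi,\eta)$, $x'=-x$ and $Q=\operatorname{diag}(1,-1)$. The vectors $w-x'$ and $Q(w-x)$ are parallel exactly when $w_1w_2=\xi\eta$. All $a_j$ satisfy this equation, so it defines $\mathcal H$. Thus $x$ and $x'$ are antipodal points of $\mathcal H$, and $Q$ is the reflection in an asymptote. In particular, $\mathcal U\supset\R^2\setminus\mathcal H$.

It remains to connect the three components of $\R^2\setminus\mathcal H$. After a similarity, $\mathcal H=\{(t,1/t)\}$ and $a_j=(t_j,1/t_j)$. For $x=(s,1/s)$,
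\begin{align*}
a_j-x&=(t_j-s)\big(1,-1/(st_j)\big),\\
a_j+x&=(t_j+s)\big(1,1/(st_j)\big).
\end{align*}
If the numbers $t_j^2-s^2$ take both signs, neither of the reflections $\pm\operatorname{diag}(1,-1)$ matches all four rays. So the points with $\min|t_j|<|s|<\max|t_j|$, other than the $a_j$, lie in $\mathcal U$. Such points exist on both branches, and $\mathcal U$ is open.
\end{proof}

Now let $m=3$. Denote the points by $A,B,C$, the angles of their triangle by $\alpha,\beta,\gamma$, and its circumcircle by $\Gamma$. Let $\mathcal K_A$ be the open cone at $A$ spanned by $B-A$ and $C-A$, and let $\mathcal K_A^-$ be the opposite cone. Put
\[
\mathcal W_A=\{x\in\mathcal K_A:\ x\text{ is outside }\Gamma,\ \angle BxC>\alpha\},
\]
and define the corresponding sets for $B$ and $C$ in the same way. Beyond the side $BC$, the angle $\angle BxC$ decreases along each ray from $A$, and it equals $\pi-\alpha$ on $\Gamma$. So $\mathcal W_A$ is nonempty exactly when $\alpha<\pi/2$. It is then connected, since it is open and meets every ray of the cone in a nonempty interval.

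Let $\mathcal P_A$ be the set of pairs in which $z_B$ and $z_C$ lie strictly on opposite sides of the line spanned by $z_A$ and form an angle larger than $\alpha$. This set is a union of fibers.

\begin{lemma}\label{le:hand}
Any two views in a fiber contained in $\mathcal P_A$ differ by a rotation. Consequently, every $x\in\mathcal K_A\setminus\Gamma$ with $\angle BxC>\alpha$ lies in $\mathcal U$.
\end{lemma}

\begin{proof}
Orient the plane so that $ABC$ is counterclockwise. The barycentric coordinates of $x$ at $B$ and $C$ are nonnegative multiples of $\det(z_C,z_A)$ and $\det(z_A,z_B)$. On $\mathcal P_A$ these determinants have the same sign. If both were negative, $x$ would lie in the closure of $\mathcal K_A^-$, where $\angle BxC\le\alpha$. So both are positive on all of $\mathcal P_A$, which rules out reflections. The last claim follows from Lemma~\ref{le:circle}.
\end{proof}

From a generic point $x$ outside the triangle, exactly one vertex is seen between the other two. Name it $A$, and put $\varphi=\angle BxA$ and $\psi=\angle AxC$. Then $\angle BxC=\varphi+\psi<\pi$ and $x\in\mathcal K_A\cup\mathcal K_A^-$.

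\begin{definition}\label{de:adm}
A generic point $x$ is \emph{admissible} for the triangle if it lies inside the triangle or if, with this labeling,
\begin{equation}\label{eq:adm}
\begin{cases}
\varphi+\psi>\alpha,&\text{when }x\in\mathcal K_A,\\
(\varphi-\gamma)(\psi-\beta)<0,&\text{when }x\in\mathcal K_A^-.
\end{cases}
\end{equation}
\end{definition}

\begin{lemma}\label{le:three}
Let $(A,B,C,x)$ be generic. If $x$ is not admissible, it has a twin different from $A,B,C$. If $x$ is admissible, it lies in a component of $\mathcal U$ that contains either the interior of the triangle or one of the nonempty sets among $\mathcal W_A,\mathcal W_B,\mathcal W_C$.
\end{lemma}

\begin{proof}
We first find the points that see given angles $\varphi,\psi>0$, $\varphi+\psi<\pi$, with $A$ in the middle. Scale so that $|AB|=\sin\gamma$ and $|AC|=\sin\beta$. For $0<\tau<\alpha$, let $n_\tau$ be the unit vector obtained by turning the direction of $B-A$ through $\tau$ toward $C-A$.

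By the law of sines, the point $A-\rho n_\tau$ with $\rho>0$ sees $(\varphi,\psi)$ if and only if
\begin{equation}\label{eq:back}
\rho=\frac{\sin\gamma\sin(\tau-\varphi)}{\sin\varphi}=\frac{\sin\beta\sin(\alpha-\tau-\psi)}{\sin\psi}.
\end{equation}
Positivity requires $\varphi<\tau<\alpha-\psi$. On this interval the ratio of the two fractions increases strictly from $0$ to $\infty$. Hence:

(i) $\mathcal K_A^-$ contains a solution if and only if $\varphi+\psi<\alpha$. The solution is unique and continuous in $(\varphi,\psi)$.

For the point $A+\rho n_\tau$ the condition is
\[
\rho=\frac{\sin\gamma\sin(\varphi+\tau)}{\sin\varphi}=\frac{\sin\beta\sin(\psi+\alpha-\tau)}{\sin\psi}.
\]
At least one fraction is positive, since $\varphi+\psi+\alpha<2\pi$. Their difference equals
\[
\frac{\sin(\psi-\beta)}{\sin\psi}\sin(\alpha-\tau)-\frac{\sin(\varphi-\gamma)}{\sin\varphi}\sin\tau,
\]
because both expressions are combinations of $\sin\tau$ and $\cos\tau$ that agree at $\tau=0$ and $\tau=\alpha$. Hence:

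(ii) $\mathcal K_A$ contains a solution if and only if $(\varphi-\gamma)(\psi-\beta)>0$ or $(\varphi,\psi)=(\gamma,\beta)$.

Genericity excludes equality in (\ref{eq:adm}). So (i) and (ii) give a twin when $x$ is not admissible.

Now let $x$ be admissible. The interior of the triangle and the set $\mathcal W_A$ lie in $\mathcal U$ by Lemma~\ref{le:hand}. Suppose that $x\in\mathcal K_A$ is outside the triangle. If it is outside $\Gamma$, then $x\in\mathcal W_A$. If it is inside $\Gamma$, move it toward $A$ until it enters the triangle. By Lemma~\ref{le:hand} it stays in $\mathcal U$.

Finally let $x\in\mathcal K_A^-$. By symmetry assume $\varphi>\gamma$ and $\psi<\beta$. Keep $\varphi$ fixed and decrease $\psi$ to zero. By (i) this gives a path in $\mathcal K_A^-$, which is disjoint from $\Gamma$. By (i) and (ii), its points have no twin in either cone. A twin at $A$, $B$ or $C$ would require $\varphi+\psi=\alpha$, $\psi=\beta$ or $\varphi=\gamma$, respectively. So the path lies in $\mathcal U$.

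By (\ref{eq:back}), the path tends to a point $x_0$ on the line $CA$ strictly beyond $A$. A twin of $x_0$ has $z_A=z_C$, so it lies on this line and outside the open segment $AC$. On the closed ray beyond $A$, the angle $\angle BxC$ is strictly monotone. On the closed ray beyond $C$, one has $\angle BxA\le\gamma<\varphi$. Hence $x_0\in\mathcal U$. Since $\angle Ax_0B>\gamma$, every neighborhood of $x_0$ meets $\mathcal W_C$.
\end{proof}

\section{Global homing with unsigned angles}

\subsection{Homing laws}

An \emph{angle law} is a feedback
\begin{equation}\label{eq:law}
F(z)=\sum\nolimits_{j=1}^m k_j(G(z))\,z_j,
\end{equation}
where $k=(k_1,\dots,k_m)$ is a smooth function on the symmetric matrices. It is bounded and Lipschitz in the unit vectors $z_j$. It satisfies $F(Qz)=QF(z)$ for every orthogonal $Q$, so it can be evaluated in any local frame.

\begin{definition}
An angle law \emph{homes to} $y\in\mathcal U$ if there are $c>0$ and a diffeomorphism $\Phi$ of $\R^d$, equal to a translation outside a compact set and with $\Phi(y)=0$, such that $V=\|\Phi\|^2$ satisfies
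\begin{equation}\label{eq:home}
\nabla V(x)^TF(z)\le-c\,\frac{\|x-y\|^2}{1+\|x-y\|}
\end{equation}
for all pairs $(x,z)$. We then call $y$ \emph{attainable}.
\end{definition}

\begin{lemma}\label{le:glue}
Let $y\in\mathcal U$. Suppose that for every fiber other than that of $h(y)$ there is $\kappa\in\R^m$ such that
\begin{equation}\label{eq:desc}
(y-x)^T\sum\nolimits_j\kappa_jz_j>0
\end{equation}
on the whole fiber. Then $y$ is attainable.
\end{lemma}

\begin{proof}
By (P), the matrices $G(z)$ of all pairs, together with $J$, form a compact set. We choose weights near each of its points. Near $h(y)$ take $Z(\Lambda(G))^+(y-\Lambda(G))$, with $\Lambda$ from Lemma~\ref{le:inv}. These weights give the velocity $y-x$. Near $J$ take $(1,0,\dots,0)$. By (P), $\|x\|$ is then large, so $(y-x)^Tz_1\ge\|x-y\|/2$. Near any other matrix take the constant $\kappa$ of its fiber. By (P), (\ref{eq:desc}) persists on a neighborhood.

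Shrink the neighborhoods so that only the first has $h(y)$ in its closure and only the second has $J$ in its closure. Take a finite subcover and combine the weights by a smooth partition of unity. Then $(y-x)^TF(z)$ is continuous on the set of pairs and positive for $x\ne y$. It equals $\|x-y\|^2$ near $y$ and is at least $\|x-y\|/2$ for large $\|x\|$. The remaining pairs lie in a compact set, so (\ref{eq:home}) holds with $\Phi(x)=x-y$.
\end{proof}

The first attainable points come from the Fermat--Weber law \cite{fw}.

\begin{lemma}\label{le:fw}
Every $y\in\mathcal U$ in the interior of the convex hull of the $a_j$ is attainable.
\end{lemma}

\begin{proof}
Write $a_j-y=\rho_j^*z_j^*$ and choose $\kappa_j>0$ with $\sum\kappa_jz_j^*=0$. Since $y-x=\rho_jz_j-\rho_j^*z_j^*$,
\[
(y-x)^T\sum\kappa_jz_j=\sum\kappa_j(\rho_j+\rho_j^*)(1-z_j^Tz_j^*).
\]
The right side is positive unless $z=z^*$, which forces $x=y$. Apply Lemma~\ref{le:glue}.
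\end{proof}

\subsection{Moving the goal}

On compact subsets of $\mathcal U$ the agent can recover its position, so its velocity field can be changed there at will.

\begin{lemma}\label{le:move}
If $y$ is attainable, so is every $y'$ in the component $\mathcal U_0$ of $\mathcal U$ that contains $y$.
\end{lemma}

\begin{proof}
Since $\mathcal U_0$ is open and connected, there is a diffeomorphism $\Psi$ of $\R^d$ that maps $y$ to $y'$ and is the identity outside a compact set $\mathcal S\subset\mathcal U_0$. It is obtained by composing flows of bump vector fields along a path, as in the homogeneity lemma \cite[\S4]{milnor}.

Let $F$ home to $y$ and put $f(x)=F(z(x))$ on $\mathcal U_0$. With $w=\Psi^{-1}(x)$, define
\[
g(x)=D\Psi(w)f(w)-f(x).
\]
This field vanishes outside $\mathcal S$, and we extend it by zero to $\R^d$. Cover $h(\mathcal S)$ by finitely many sets $\mathcal O_l$ from Lemma~\ref{le:inv}, with maps $\Lambda_l$. Take smooth $\chi_l$, compactly supported in $\mathcal O_l$, with $\sum\chi_l=1$ on $h(\mathcal S)$. Define
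\[
k'(G)=k(G)+\sum\nolimits_l\chi_l(G)\,Z(\Lambda_l(G))^+g(\Lambda_l(G)).
\]
For any pair, $\chi_l(G(z))\ne0$ implies $\Lambda_l(G(z))=x$. So the new law is
\[
F'(z)=F(z)+\sum\nolimits_l\chi_l(G(z))\,g(x)=F(z)+g(x).
\]
Put $\Phi'=\Phi\circ\Psi^{-1}$ and $V'=\|\Phi'\|^2$. On $\mathcal U_0$ one has $\nabla V'(x)^TF'(z)=\nabla V(w)^Tf(w)$. Outside $\mathcal S$, one has $w=x$, and neither $V$ nor $F$ has changed. As $\Psi$ is Lipschitz, $\|w-y\|$ is at least a constant times $\|x-y'\|$. This gives (\ref{eq:home}) for $y'$.
\end{proof}

\subsection{Crossing the circumcircle}

With three neighbors in the plane, $\Gamma$ separates $\mathcal W_A$ from the triangle, and the angles are constant along each of its arcs. Lemma~\ref{le:move} cannot carry the goal across, so a second starting point is needed.

\begin{lemma}\label{le:outer}
If $d=2$, $m=3$ and $\alpha<\pi/2$, then $\mathcal W_A$ contains an attainable point.
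\end{lemma}

\begin{proof}
Choose $\theta$ with $\max\{\alpha,\beta,\gamma\}<\theta<\pi-\alpha$. After a similarity, $B=(-1,0)$, $C=(1,0)$, and $A$ lies below the horizontal axis. Let $y=(0,\cot(\theta/2))$, so that $\angle ByC=\theta$. For a pair $(x,z)$, let $\omega\in(-\pi,\pi]$ be the signed angle from $z_B$ to $z_C$. Since $\rho_B\rho_C\cos\omega=\|x\|^2-1$ and $\rho_B\rho_C\sin\omega=2x_2$,
\[
\|x-y\|^2-\|B-y\|^2=\rho_B\rho_C\big(\cos\omega-\cot\tfrac\theta2\sin\omega\big).
\]
The law of cosines in the triangles $xyB$ and $xyC$ then gives
\begin{equation}\label{eq:bis}
(y-x)^T(z_B+z_C)=(\rho_B+\rho_C)\frac{\cos\frac\omega2\,\sin\frac{\theta-\omega}2}{\sin\frac\theta2}.
\end{equation}
By continuity this also holds at $x=B$ and $x=C$. It is positive unless $\omega\in[\theta,\pi]$.

Every pair with $\omega\in[\theta,\pi]$ lies in $\mathcal P_A$. Indeed, $\omega>\alpha$. If $x\ne B,C$, then $x$ is on the segment $BC$ or above the axis, and the angles $\angle xBC$ and $\angle xCB$ are at most $\pi-\theta<\min\{\pi-\beta,\pi-\gamma\}$. So $x\in\mathcal K_A$. If $x=B$, the directions of $z_C,z_A,z_B$ are $0,-\beta,-\omega$, with $\beta<\omega\le\pi$. The case $x=C$ is symmetric. In particular $y\in\mathcal K_A$, and $\alpha<\theta<\pi-\alpha$ gives $y\in\mathcal W_A\subset\mathcal U$.

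We now check (\ref{eq:desc}). On a fiber outside $\mathcal P_A$, use $z_B+z_C$. On a fiber inside $\mathcal P_A$, all views differ by rotations, by Lemma~\ref{le:hand}. If such a fiber has only one position $x\ne y$, it has only one view, and we solve $\sum\kappa_jz_j=y-x$.

Otherwise all its positions lie on $\Gamma$ by Lemma~\ref{le:circle}, and none is $A$, where $\omega=-\alpha$. The M\"obius map $T(x)=(y-x)/(A-x)$ sends $\Gamma\setminus\{A\}$ to a line. This line misses the origin because $y\notin\Gamma$. So there is $\zeta\in\mathbb C$ with $\operatorname{Re}(\bar\zeta T(x))>0$ on $\Gamma\setminus\{A\}$. Choose real $\kappa_j$ with $\sum\kappa_jz_j=\zeta z_A$ for one view of the fiber. By rotation this holds for all its views. The left side of (\ref{eq:desc}) is then $\rho_A\operatorname{Re}(\bar\zeta T(x))>0$.
\end{proof}

\subsection{Misplaced neighbors}

In a formation the neighbors reach their places only in the limit. The next lemma allows for this. Its points $\tilde a_j$ are arbitrary and may coincide.

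\begin{lemma}\label{le:iss}
Let $F$ home to $y$. There is $K\ge1$ with the following property. Suppose that $\|\tilde a_j-a_j\|\le\delta$, that the $\tilde z_j$ are unit vectors with $\tilde a_j-x=\|\tilde a_j-x\|\tilde z_j$, and that $R=\|x-y\|\ge K\delta$. Then
\begin{equation}\label{eq:iss}
\nabla V(x)^TF(\tilde z)\le-\frac c2\,\frac{R^2}{1+R}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $r>0$ such that $y,a_1,\dots,a_m$ are at mutual distances at least $4r$. Below, the constants $c_l$ do not depend on $x$, $\delta$ or $K$. Note that $\|\nabla V(x)\|\le c_1R$.

Suppose first that $\|x-a_j\|\ge r$ for all $j$. Then
\[
\|\tilde z_j-z_j(x)\|\le\frac{2\delta}{\|x-a_j\|}\le\frac{c_2\delta}{1+R}.
\]
Replacing $z(x)$ by $\tilde z$ changes the left side of (\ref{eq:home}) by at most $c_3R^2/(K(1+R))$. This gives (\ref{eq:iss}) for large $K$.

Suppose next that $\|x-a_j\|<r$ for some $j$. Then $3r\le R\le c_4$, and $\delta\le c_4/K\le r$ for large $K$. Put $x'=x-\tilde a_j+a_j$. There is a view $z'$ from $x'$ with $z_j'=\tilde z_j$. For $l\ne j$ one has $\|x'-a_l\|\ge2r$, and hence $\|z_l'-\tilde z_l\|\le2\delta/r$. So the pair $(x',z')$ is within $c_5/K$ of $(x,\tilde z)$. In this bounded region both sides of (\ref{eq:home}) are Lipschitz, and the right side is bounded away from zero. Again (\ref{eq:iss}) follows for large $K$.
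\end{proof}

\section{Application in multi-agent formations}

Consider $N$ agents in $\R^d$ with dynamics $\dot p_i=u_i$ and a target configuration $q=(q_1,\dots,q_N)$. A \emph{copy} of $q$ with scale $\sigma>0$ is a configuration $p_i^\infty=\sigma Qq_i+b$ with $Q$ orthogonal and $b\in\R^d$. Agent $i$ measures, in its own orthonormal frame, the bearings $z_{ij}=(p_j-p_i)/l_{ij}$ of its neighbors $j\in\mathcal N_i$, where $l_{ij}=\|p_j-p_i\|$. Agents $1,\dots,L$ are \emph{leaders} and move continuously. Each \emph{follower} $i>L$ has $\mathcal N_i\subset\{1,\dots,i-1\}$.

\subsection{Forming the first triangle in the plane}

For $d=2$ and $L=3$, the leaders can form their own shape. Let $\alpha_i$ be the interior angle at agent $i$, let $\alpha_i^*\in(0,\pi)$ be its value in the target, and put $e_i=\alpha_i-\alpha_i^*$. We rescale the bisector law of \cite{basiri,ccl} to
\begin{equation}\label{eq:tri}
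u_i=-\frac{e_i}{1+\cos\alpha_i}(z_{ij}+z_{ik}),\quad\{i,j,k\}=\{1,2,3\}.
\end{equation}

\begin{theorem}\label{th:tri}
Under (\ref{eq:tri}), a noncollinear triangle stays noncollinear and keeps its perimeter. Its vertices converge exponentially to a copy of $(q_1,q_2,q_3)$.
\end{theorem}

\begin{proof}
One has $\dot l_{ij}=e_i+e_j$. So $r_i=(l_{ij}+l_{ik}-l_{jk})/2>0$ satisfies $\dot r_i=e_i$, and the semiperimeter $S=r_1+r_2+r_3$ is constant. Let $r_i^*$ be the values for the desired shape with the same $S$, and put $w_i=r_i/r_i^*$. Then $w_{\min}\le1\le w_{\max}$. The half-angle formula $\tan^2(\alpha_i/2)=r_jr_k/(r_iS)$ gives
\[
\frac{\tan^2(\alpha_i/2)}{\tan^2(\alpha_i^*/2)}=\frac{w_jw_k}{w_i}.
\]
This ratio is at most $w_{\min}$ if $w_i=w_{\max}$, and at least $w_{\max}$ if $w_i=w_{\min}$. So $w_{\max}$ does not increase and $w_{\min}$ does not decrease. The side lengths therefore stay in a compact set of nondegenerate triangles.

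On this set there is $c>0$ such that $\dot w_{\max}\le-c(1-w_{\min})$ and $\dot w_{\min}\ge c(w_{\max}-1)$ almost everywhere. Hence $w_{\max}-w_{\min}$ decays exponentially, and so do $e_i$ and $u_i$. Integrating $u_i$ completes the proof.
\end{proof}

\subsection{Adding the followers in sequence}

Let follower $i$ use an angle law $F_i$. A bearing is undefined when two agents meet, so we define solutions by
\begin{equation}\label{eq:incl}
\dot p_i\in\operatorname{conv}\{F_i(z):\ \|z_j\|=1,\ p_j-p_i=l_{ij}z_j,\ j\in\mathcal N_i\}.
\end{equation}
Away from collisions this is the ordinary closed loop. The right side is bounded and upper semicontinuous, with nonempty compact convex values. So absolutely continuous solutions exist from every initial state and extend to all $t\ge0$ \cite[\S7]{filippov}. All followers run simultaneously.

We can now state the main theorem.

\begin{theorem}\label{th:main}
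Let $d\ge2$ and let $q$ be generic. The following are equivalent.

(a) Every follower has $|\mathcal N_i|\ge d+1$. If $d=2$ and $|\mathcal N_i|=3$, then $q_i$ is admissible for the triangle $(q_j)_{j\in\mathcal N_i}$.

(b) For every follower, $q_i$ is the only point outside $\{q_j:j\in\mathcal N_i\}$ from which these points are seen under the desired unsigned angles.

(c) There are angle laws $F_i$ and constants $M,\lambda>0$ with the following property. Let $p^\infty$ be any copy of $q$, with scale $\sigma$, and let $\varepsilon,\mu>0$ be arbitrary. If $\|p_j(t)-p_j^\infty\|\le\varepsilon e^{-\mu t}$ for all leaders and all $t\ge0$, and $\|p_i(0)-p_i^\infty\|\le\varepsilon$ for all followers, then every solution of (\ref{eq:incl}) satisfies
\begin{equation}\label{eq:main}
\|p_i(t)-p_i^\infty\|\le M\varepsilon\exp\Big(-\min\Big\{\mu,\frac{\lambda}{\sigma+\varepsilon}\Big\}t\Big)
\end{equation}
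for all $i$ and all $t\ge0$.

(d) There are causal controllers, possibly with memory and clocks, that use only each follower's own bearings and do the following when the leaders rest at their places in $q$. For all local frames of either handedness, they keep the team at rest if it starts at $q$, and they make every solution converge to $q$.
\end{theorem}

Since $\varepsilon$ is arbitrary, (c) covers every initial position of the followers.

\begin{proof}
(c)$\Rightarrow$(d). Use the laws $F_i$. Letting $\varepsilon\to0$ in (\ref{eq:main}) shows that a team starting at $q$ stays there.

(d)$\Rightarrow$(b). Suppose that $x\ne q_i$ has the same angles as $q_i$. Start agents $1,\dots,i-1$ at their places in $q$. They do not sense agent $i$ or any later agent, so they stay there. Start agent $i$ at $x$, with its frame turned or reflected so that its readings equal those at $q_i$. Remaining at $x$ is then a solution for agent $i$, which contradicts (d).

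(b)$\Rightarrow$(a). If $|\mathcal N_i|\le d$, some hyperplane contains the desired positions of the neighbors but not $q_i$. The mirror image of $q_i$ then violates (b). For $d=2$ and $|\mathcal N_i|=3$, apply Lemma~\ref{le:three}.

(a)$\Rightarrow$(c). We first find for each follower a law that homes to $q_i$, where the $a_j$ are desired positions of its neighbors. If $d\ge3$, use $d+1$ of the neighbors. If $d=2$ and $|\mathcal N_i|\ge4$, use four. By Lemmas~\ref{le:space} and~\ref{le:four}, $\mathcal U$ is connected, contains $q_i$, and meets the interior of the convex hull. So $q_i$ is attainable by Lemmas~\ref{le:fw} and~\ref{le:move}. If $d=2$ and $|\mathcal N_i|=3$, the component of $q_i$ contains an attainable point by Lemmas~\ref{le:three}, \ref{le:fw} and~\ref{le:outer}, and Lemma~\ref{le:move} applies again.

We prove (\ref{eq:main}) by induction on $i$. Put
\[
x_j=Q^T(p_j-b)/\sigma,\qquad R_j=\|x_j-q_j\|,\qquad\hat\varepsilon=\varepsilon/\sigma .
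\]
In these coordinates (\ref{eq:incl}) keeps its form, with a factor $1/\sigma$ on the right. Suppose that for all $j<i$,
\[
R_j(t)\le\delta(t):=M\hat\varepsilon e^{-\nu t},\qquad\nu=\min\{\mu,\lambda/(\sigma+\varepsilon)\},
\]
with $M\ge1$. For the leaders this holds with $M=\lambda=1$.

Let $\Phi,c,K$ belong to the law of agent $i$, and put $W=\|\Phi(x_i)\|$. Since $\Phi$ is bi-Lipschitz, $R_i/\ell\le W\le\ell R_i$ for some $\ell\ge1$. Set $M_1=\ell KM$, so that $W(0)\le M_1\hat\varepsilon$. Inequality (\ref{eq:iss}) is preserved by convex combinations of velocities. Hence, at almost every time with $W>M_1\hat\varepsilon e^{-\nu t}$, Lemma~\ref{le:iss} gives
\begin{equation}\label{eq:W}
\dot W\le-\frac{c'W}{\sigma(1+W)},\qquad c'=\frac{c}{4\ell^2}.
\end{equation}
It follows that $W\le M_1\hat\varepsilon$ for all $t$, and so $\sigma(1+W)\le M_1(\sigma+\varepsilon)$.

Put $\lambda'=\min\{\lambda,c'/M_1\}$ and $\nu'=\min\{\mu,\lambda'/(\sigma+\varepsilon)\}\le\nu$. By (\ref{eq:W}), $e^{\nu't}W$ does not increase while it exceeds $M_1\hat\varepsilon$, so it never exceeds that value. Thus $R_i\le\ell M_1\hat\varepsilon e^{-\nu't}$. The new constants $\ell M_1$ and $\lambda'$ depend only on the target and the laws, which completes the induction.
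\end{proof}

Theorems~\ref{th:tri} and~\ref{th:main} together remove the assumption on the leaders in the plane.

\begin{corollary}
Let $d=2$ and $L=3$, and let $q$ be generic and satisfy (a). Let the leaders use (\ref{eq:tri}) and the followers use the laws in (c). If $p_1(0),p_2(0),p_3(0)$ are not collinear, every solution converges exponentially to a copy of $q$.
\end{corollary}

\begin{remark}
Admissibility and the distance inequalities of \cite{ccl} do not imply each other. Take $q_4=(0,0)$, $q_1=(1,0)$, $q_3=(0,1)$ and $q_2=(s,s)$. Let $s_1,s_2,s_3$ be the sines of $\angle142$, $\angle243$, $\angle143$. The determinant of the linearization for agent 4 in \cite{ccl} factors as
\[
\frac{(s_1+s_2+s_3)(l_{43}^*s_1+l_{41}^*s_2-l_{42}^*s_3)}{l_{41}^*l_{42}^*l_{43}^*}.
\]
For $s=2$ it is negative, so that law is unstable. Nearby generic targets are nevertheless admissible, and Theorem~\ref{th:main} stabilizes them globally. For $s=1/4$ the distance inequalities hold, but nearby generic targets are not admissible. For them no choice of weights in (\ref{eq:law}) makes the theorem of \cite{ccl} global.
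\end{remark}

\begin{remark}
Local stabilization of a generic planar target with three neighbors per follower needs neither condition. By Lemma~\ref{le:circle}, $h$ has a smooth left inverse $\Lambda$ near $q_i$. The weights $Z(\Lambda(G))^+(q_i-\Lambda(G))$, cut off away from $h(q_i)$, satisfy (\ref{eq:home}) near $q_i$. The induction above then gives (\ref{eq:main}) for small $\varepsilon/\sigma$.
\end{remark}

\begin{remark}
The laws in (c) work whether or not the frames share a handedness. The necessity of (a) uses frames of both kinds, and it is not claimed for controllers that rely on signed angles.
\end{remark}

\subsection{Collisions}

By (\ref{eq:main}), no two agents meet after a finite time, and they never meet if $2M\varepsilon<\sigma\min_{i\ne j}\|q_i-q_j\|$. For larger errors, Theorem~\ref{th:main} does not exclude collisions. In the plane this cannot be repaired in general, even by discarding a null set of initial states.

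\begin{proposition}
Let $d=2$ and let the leaders rest at their places in $q$. Suppose that all neighbors of some follower $i$ are followers and that none of them senses another. Then, for any angle laws with property (c), a nonempty open set of initial positions of the followers leads to a collision in finite time.
\end{proposition}

\begin{proof}
By (\ref{eq:main}), each follower's Jacobian $\partial u_k/\partial p_k$ at $q$ is Hurwitz. Let $\phi_{ij}$ be the direction of $z_{ij}$, and put $b_j=(z_{ij}^\perp)^T\partial F_i/\partial\phi_{ij}$ at the desired view, where $\perp$ denotes rotation by $\pi/2$. The trace of agent $i$'s Jacobian is $-\sum_jb_j/l_{ij}^*$, so $b_j>0$ for some $j$. Write $p_j-p_i=rn$ with $n=(\cos\phi,\sin\phi)$, and let $n^*,\phi^*$ be the desired values. Then
\[
\dot r=n^T(u_j-u_i),\qquad r\dot\phi=(n^\perp)^T(u_j-u_i).
\]
Put the neighbors of $j$ at their places in $q$. Since the Jacobian of $j$ is invertible, we can place $j$ near $q_j$ so that $u_j=-vn^*$ with $0<v<b_j$. Place every other neighbor $k$ of $i$ on the ray from $p_j$ in the direction $q_k-q_i$, keeping all agents other than $i$ distinct.

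At $r=0$ and $\phi=\phi^*$ one has $u_i=0$. The two right sides above are then $-v$ and $0$, and the derivative of the second with respect to $\phi$ is $v-b_j<0$. So there is a small interval around $\phi^*$ on which $\dot r<-v/2$ and at whose endpoints $\dot\phi$ points inward. Both properties persist for small $r>0$ and for small displacements of the other agents. All speeds are bounded. Hence, if $r(0)$ is small enough and $\phi(0)$ is in this interval, $r$ reaches zero within time $2r(0)/v$.
\end{proof}

\section{Conclusion}

For generic sequential formations with exponentially convergent leaders, smooth memoryless feedback from unsigned angles can be made globally convergent exactly when each follower is uniquely located by its own angles. This holds in every dimension $d\ge2$, and it reduces to a count of neighbors except for three neighbors in the plane, where it is the condition of Definition~\ref{de:adm}. We have given a law for the leaders only in the plane. Forming the initial simplex globally for $d\ge3$, and allowing cycles among the followers, are left open.

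\end{document}
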